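# Testing orthogonal equivalence of positive definite matrix distributions in polynomial time: a lower bound from learning with errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukić and Milošević proposed a two-sample test of the hypothesis that two random positive definite $m\times m$ matrices have the same law after one orthogonal change of basis. We prove a computational lower bound for every test of this hypothesis. Assume that learning with errors is hard for polynomial modulus and inverse polynomial noise. Then no test running in time polynomial in $m$ has, for all large $m$, power exceeding its level by a fixed amount. This holds for well-conditioned log-normal laws, even when the first law is at total variation distance at least $1-\exp(-m^{2-\eta})$ from every rotation of the second, for any fixed $\eta>0$. In this class, polynomially many observations suffice if running time is ignored. The lower bound needs only double eigenvalues in the mean of the matrix logarithm, whereas simple eigenvalues with inverse polynomial gaps allow a polynomial-time test. Without any hardness assumption, we also construct distant log-normal laws whose logarithms agree in all invariant moments up to a degree that is a power of $m$.

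## 1 Introduction

Positive definite matrices are observed as data in several fields, for instance as realized covariances in finance and as diffusion tensors in imaging. Hadjicosta and Richards [11] used a Hankel transform of matrix argument to test the fit of a Wishart law. Lukić and Milošević carried the idea over to two samples [13], with a null hypothesis that does not depend on the basis, and then to change points [14]. Tests of plain equality in distribution are given in [12, 16]. The simulations in [13] stop at $3\times3$ matrices because of their cost. We ask whether any test of the same hypothesis can remain practical as the dimension grows.

We write $X'$ for the transpose and $\mathcal O(m)$ for the orthogonal group. The space $\mathcal S_m$ of real symmetric $m\times m$ matrices carries the trace inner product and has dimension $D=m(m+1)/2$. For matrices and linear operators, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{op}$ the operator norm. Throughout, $m\ge2$.

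**Definition 1** [13]. Random matrices $X,Y>0$ are *orthogonally equivalent in distribution* if $X\overset{d}{=}PYP'$ for some nonrandom $P\in\mathcal O(m)$. We denote this hypothesis by $H_0$.

The statistic of [13] compares empirical versions of the transform $T\mapsto E\,J_\nu(T,X)$. Here $J_\nu(T,X)$ is a Bessel function that depends on $X$ only through its eigenvalues. Theorem 2 in the August 2023 version of [13] asserts that equality of the two transforms is equivalent to $H_0$. One direction fails for an elementary reason.

**Proposition 1.** There are $X$ and $Y$ that violate $H_0$ and have the same transform. For all sample sizes, the test of [13] rejects for this pair with the same probability as when both samples come from the law of $X$.

*Proof.* Let $X$ be a Wishart matrix whose mean is not a multiple of the identity. Let $Y=HXH'$, where $H$ is independent of $X$ and uniform on $\mathcal O(m)$. The eigenvalues of $X$ and $Y$ have the same law, and they determine the transform, the statistic and its bootstrap distribution. However, $EY$ is a multiple of the identity, so $H_0$ fails. ∎

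A test of $H_0$ must therefore use the eigenvectors. We study the cost of doing so in the log-normal model [18]. Matrix logarithms are also used to model realized covariances [3].

**Definition 2.** The class $\mathcal L_m$ consists of the laws of $X=\exp(\mu+m^{-1/2}\Xi)$, where $\Xi$ is a centered Gaussian element of $\mathcal S_m$ with covariance operator $\Sigma$, and
$$\|\mu\|_{op}\le1,\qquad \tfrac12\,\mathrm{Id}\le\Sigma\le\tfrac32\,\mathrm{Id}.$$
The subclass $\mathcal L_m^{(2)}$ consists of the laws for which every eigenvalue of $\mu$ has multiplicity exactly two and distinct eigenvalues differ by at least $1/m$.

We identify a law with its parameter $\vartheta=(\sqrt m\,\mu,\Sigma)$ and put
$$\|\vartheta-\tilde\vartheta\|^2=m\|\mu-\tilde\mu\|_F^2+\|\Sigma-\tilde\Sigma\|_F^2 .$$
If $X$ has parameter $\vartheta$, let $P\vartheta$ be the parameter of $PXP'$. This action is linear and isometric. The departure from $H_0$ is measured by
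$$\rho(\vartheta,\tilde\vartheta)=\min_{P\in\mathcal O(m)}\|\vartheta-P\tilde\vartheta\| .$$
On $\mathcal L_m$ we have $\rho\le3m$, and $H_0$ holds exactly when $\rho=0$.

**Definition 3.** A test is a randomized algorithm that receives $n$ independent observations from each of two laws. It has *margin $\beta$ at separation $\varepsilon$* on a class if there is a number $\gamma$ such that, for pairs of laws in the class, it rejects with probability at most $\gamma$ when $\rho=0$ and at least $\gamma+\beta$ when $\rho\ge\varepsilon$.

Our main result is a reduction from the learning with errors problem (LWE). Under the standard assumption on LWE stated in Section 4, it gives the following for all fixed $\beta>0$ and $\eta\in(0,1)$:

> No polynomial-time test has margin $\beta$ at separation $m^{1-\eta}$ on $\mathcal L_m^{(2)}$ for all large $m$.

Two features of this statement are sharp. The exponent of the separation cannot exceed one, because $\rho\le3m$. The multiplicity two cannot be lowered to one, because simple eigenvalues with gaps $1/m$ allow a polynomial-time test. The obstacle is purely computational, since $O(m^{2+2\eta})$ observations suffice for a test of unrestricted running time. The bound applies in particular to every distribution-free test of $H_0$.

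The closest earlier work concerns orbit problems. Bürgisser, Doğan, Makam, Walter and Wigderson [8] related distances between torus orbits to the closest vector problem, and proved them NP-hard to approximate within subpolynomial factors. The link between tori and lattices is theirs. Their result does not cover tests, which must accept only at distance zero. Indeed, equality of torus orbits is decidable in polynomial time from exact input [7].

Orthogonal isomorphism of exactly given tensors is at least as hard as graph isomorphism [9, 15], which has a quasipolynomial algorithm [1]. Random instances are studied in [10]. Lattice problems also give lower bounds for learning Gaussian mixtures [6], where the difficulty is to tell the laws apart at all. Our laws are easy to estimate, and only their alignment is hard. We know of no earlier computational lower bound for $H_0$.

We borrow two devices from lattice cryptography: binary expansion of the coefficients [4], and the hiding of a small error under a larger one, known as noise flooding. Here the larger error is the sampling error of the test itself. The treatment of simple eigenvalues adapts an idea of Leighton and Miller for graph isomorphism (see [2]).

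Section 2 presents the tests that do exist. Section 3 constructs the hard laws, and Section 4 proves the lower bound. Section 5 gives two examples that need no hardness assumption.

## 2 Test statistics

We begin with three estimates. The symbol $d_{TV}$ denotes total variation distance.

**Lemma 1.** Let $\vartheta,\tilde\vartheta\in\mathcal L_m$ and $P,Q\in\mathcal O(m)$.

(a) The laws of samples of size $n$ from $\vartheta$ and from $\tilde\vartheta$ are within $\sqrt n\,\|\vartheta-\tilde\vartheta\|$ in total variation.

(b) $d_{TV}(\vartheta,\tilde\vartheta)\ge1-\exp(-c\|\vartheta-\tilde\vartheta\|^2)$ for an absolute constant $c>0$.

(c) $\|P\vartheta-Q\vartheta\|\le3\sqrt m\,\|P-Q\|_F$.

*Proof.* The bijection $X\mapsto\sqrt m\log X$ makes both laws Gaussian. Let $v$ be the difference of their means. The eigenvalues $\lambda_l$ of $\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}$ lie in $[1/3,3]$ and satisfy
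$$\tfrac49\|\Sigma-\tilde\Sigma\|_F^2\le\sum_l(\lambda_l-1)^2\le4\|\Sigma-\tilde\Sigma\|_F^2 .$$
On $[1/3,3]$ we have $\lambda-1-\log\lambda\le(\lambda-1)^2$. Hence the Kullback–Leibler divergence satisfies
$$\tfrac12\langle v,\tilde\Sigma^{-1}v\rangle+\tfrac12\sum_l(\lambda_l-1-\log\lambda_l)\le2\|\vartheta-\tilde\vartheta\|^2,$$
and Pinsker's inequality gives (a).

The Hellinger affinity is at least $1-d_{TV}$. Minus its logarithm equals
$$\tfrac14\langle v,(\Sigma+\tilde\Sigma)^{-1}v\rangle+\tfrac12\sum_l\log\frac{1+\lambda_l}{2\sqrt{\lambda_l}},$$
which is at least $c\|\vartheta-\tilde\vartheta\|^2$. This gives (b).

For (c), the first component of the parameter moves by at most $2\sqrt m\|P-Q\|_F$. The identity operator is fixed by the action and $\|\Sigma-\mathrm{Id}\|_{op}\le1/2$. So the second component moves by at most $\|P\otimes P-Q\otimes Q\|_F\le2\sqrt m\|P-Q\|_F$. ∎

By (b), separation $m^{1-\eta}$ places the first law at total variation distance at least $1-\exp(-cm^{2-2\eta})$ from every rotation of the second.

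Let $\hat\vartheta_X$ consist of the sample mean and the unbiased sample covariance of the matrices $\sqrt m\log X_i$, and define $\hat\vartheta_Y$ likewise. The natural statistic for $H_0$ is $\rho(\hat\vartheta_X,\hat\vartheta_Y)$.

**Theorem 1.** Fix $\gamma\in(0,1/2)$ and let $0<\varepsilon\le3m$. Each of the following tests has both error probabilities at most $\gamma$ on $\mathcal L_m$.

(a) There is a test of $\rho=0$ against $\rho\ge\varepsilon$ with $n=O(m^4/\varepsilon^2)$. With the same $n$, there is a test of $\vartheta_X=\vartheta_Y$ against $\|\vartheta_X-\vartheta_Y\|\ge\varepsilon$ that runs in time polynomial in $m$ and $1/\varepsilon$.

(b) Suppose that under $H_0$ the eigenvalues of $\mu_X$ are simple, with gaps at least a known $g\in(0,1]$. Then there is a test of $\rho=0$ against $\rho\ge\varepsilon$ with $n=O(m^9/(g\varepsilon)^2)$ that runs in time polynomial in $m$, $1/g$ and $1/\varepsilon$.

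*Proof.* For Gaussian samples,
$$E\|\hat\vartheta-\vartheta\|^2=\frac{\operatorname{tr}\Sigma}{n}+\frac{(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2}{n-1}=O(m^4/n).$$
Thus $n=O(m^4/\delta^2)$ observations put both estimates within $\delta$ of their targets with probability at least $1-\gamma$. We work on this event.

For (a), take $\delta=\varepsilon/5$ and reject when $\rho(\hat\vartheta_X,\hat\vartheta_Y)>\varepsilon/2$. The triangle inequality shows that the decision is correct. To test equality, omit the minimization over $P$.

For (b), take $\delta=g\varepsilon/(200m^{5/2})$ and $\delta_1=20\sqrt m\,\delta/g$. Let $O_X$ and $O_Y$ diagonalize the two sample means, with the eigenvalues in decreasing order. Put $\xi=O_X'\hat\vartheta_X$ and $\zeta=O_Y'\hat\vartheta_Y$.

Use coordinates derived from the standard orthonormal basis of $\mathcal S_m$. There are at most $2m^4$ of them. A diagonal sign matrix $S$ multiplies coordinate $l$ by a product $\chi_l(S)$ of two or four of its signs. Hence the conditions
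$$\chi_l(S)\,\xi_l\zeta_l>0\qquad\text{for all } l\text{ with }|\xi_l|>\delta_1 \tag{1}$$
can be solved by Gaussian elimination over $\mathbb F_2$. The test rejects if there is no solution. Otherwise it takes any solution $S$ and rejects if $\|\xi-S\zeta\|>\varepsilon/2$.

If $\rho\ge\varepsilon$, then $\|\xi-S\zeta\|\ge\varepsilon-2\delta>\varepsilon/2$ for every $S$, so the test rejects.

Now assume $H_0$. By the Davis–Kahan theorem in the form of [19], a symmetric perturbation $W$ moves each unit eigenvector of $\mu_X$ or $\mu_Y$, up to sign, by at most $2^{3/2}\|W\|_{op}/g$. Here $\|W\|_{op}\le\delta/\sqrt m$. Therefore $O_X$ and $O_Y$ are within $2^{3/2}\delta/g$ of exact eigenvector matrices in Frobenius norm.

In exact eigenbases the two true parameters differ by a sign matrix $S_0$. Lemma 1(c) then gives $\|\xi-S_0\zeta\|\le\delta_1$, so $S_0$ solves (1). For any solution $S$, every coordinate of $\xi-S\zeta$ has absolute value at most $3\delta_1$. Indeed, it agrees with the coordinate of $\xi-S_0\zeta$ when $|\xi_l|>\delta_1$, and otherwise $|\zeta_l|\le2\delta_1$. Consequently $\|\xi-S\zeta\|\le3\sqrt2\,m^2\delta_1<\varepsilon/2$, and the test accepts.

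The bounds leave constant-factor slack, so polynomially many digits suffice for the computations. ∎

## 3 A family of log-normal laws

When the eigenvalues are double, the signs in (1) become angles. This section shows that the resulting equations can express any binary linear system modulo $2\pi$.

Fix integers $h\ge3$ and $N,r\ge1$, and a matrix $A=(a_{jk})\in\{0,1\}^{N\times h}$ with rows $a_j$. Put
$$K=Nh+h+1,\qquad m=2rK. \tag{2}$$
Divide $\mathbb R^m$ into $K$ blocks of dimension $2r$. There are $Nh$ *left* blocks labelled $(j,k)$, with $1\le j\le N$ and $1\le k\le h$. The index $k$ is cyclic, so $(j,0)=(j,h)$. There are also $h+1$ *right* blocks labelled $0,1,\dots,h$.

**The mean.** Number all the blocks $0,\dots,K-1$ in any order. On the block numbered $u$, let $\mu$ be diagonal with entries $(2ru+l)/m$ for $l=1,\dots,r$, each repeated twice in succession. Then $\mu$ meets the conditions of $\mathcal L_m^{(2)}$. Eigenvalues from different blocks differ by at least $1/(2K)$.

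**The covariance.** Let $J$ be the $2r\times2r$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Put $R(t)=(\cos t)I+(\sin t)J$. These rotations commute with each block of $\mu$.

Let $U\otimes V$ act on $2r\times2r$ matrices by $B\mapsto UBV'$. The operator
$$\Pi=\tfrac12(I\otimes I+J\otimes J)$$
is the orthogonal projection onto the matrices that commute with $J$. It has rank $2r^2$, it commutes with every $R(s)\otimes R(t)$, and
$$(R(s)\otimes R(t))\,\Pi=(I\otimes R(t-s))\,\Pi. \tag{3}$$

A *position* is a pair $(u,v)$ with $u$ a left block and $v$ a right block. The symmetric matrices supported on the blocks $(u,v)$ and $(v,u)$ form a subspace of $\mathcal S_m$. We identify it isometrically with the space of $2r\times2r$ matrices by $Z\mapsto\sqrt2\,Z_{uv}$. These subspaces are mutually orthogonal. Conjugation by a block diagonal orthogonal matrix $Q=\operatorname{diag}(Q_u)$ acts at position $(u,v)$ as $Q_u\otimes Q_v$.

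Let $y\in\mathbb R^N$. To each pair $(j,k)$ we attach a *link*, with

- source position $((j,k-1),\,0)$;
- target position $((j,k),\,c_{jk})$, where $c_{jk}=k\,a_{jk}$;
- angle $t_{jk}=-y_j$ if $k=1$, and $t_{jk}=0$ otherwise.

Let $C_{jk}$ be the operator on $\mathcal S_m$ that maps the source subspace to the target subspace by $(I\otimes R(t_{jk}))\Pi$ and vanishes on the orthogonal complement of the source. Define
$$\Sigma_y=\mathrm{Id}+\tfrac14\sum_{j,k}(C_{jk}+C_{jk}^*),\qquad \vartheta_y=(\sqrt m\,\mu,\Sigma_y).$$

Since $h\ge3$, different links join different unordered pairs of positions. Each position lies on at most two links, and $\|C_{jk}\|_{op}\le1$. Therefore $\|\Sigma_y-\mathrm{Id}\|_{op}\le1/2$, and $\vartheta_y\in\mathcal L_m^{(2)}$. The law $\vartheta_y$ depends only on $y$ modulo $2\pi$.

**Definition 4.** Write $\|t\|_{\mathbb T}$ for the distance from $t$ to $2\pi\mathbb Z$. The vector $y$ is *inconsistent* if
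$$\max_j\|y_j-\langle a_j,\theta\rangle\|_{\mathbb T}>\pi/8\qquad\text{for every }\theta\in\mathbb R^h .$$

**Theorem 2.** The laws $\vartheta_y$ have the following properties.

(a) $\rho(\vartheta_y,\vartheta_{y-A\theta})=0$ for all $y\in\mathbb R^N$ and $\theta\in\mathbb R^h$.

(b) $\|\vartheta_y-\vartheta_{\tilde y}\|\le\frac r2\|y-\tilde y\|_2$.

(c) If $y$ is inconsistent, then $\rho(\vartheta_0,\vartheta_y)\ge\dfrac{m}{400\,hK^2}$.

*Proof.* (a) Let $Q=\operatorname{diag}(R(\varphi_u))$. This matrix fixes $\mu$. By (3), it changes the angle of the link $(j,k)$ to
$$t_{jk}+\varphi_{c_{jk}}-\varphi_0-\varphi_{(j,k)}+\varphi_{(j,k-1)} .$$
On the right blocks take $\varphi_0=0$ and $\varphi_k=\theta_k$. On the left blocks choose the angles so that
$$\varphi_{(j,k)}-\varphi_{(j,k-1)}=a_{jk}\theta_k-\mathbf 1\{k=1\}\langle a_j,\theta\rangle .$$
This is possible because the increments add up to zero around each cycle. Then $Q\vartheta_y=\vartheta_{y-A\theta}$.

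(b) The matrix $R(s)-R(t)$ is $|e^{is}-e^{it}|$ times an orthogonal matrix. Only the links $(j,1)$ depend on $y$, so
$$\|\Sigma_y-\Sigma_{\tilde y}\|_F^2=\frac{2}{16}\cdot2r^2\sum_j|e^{iy_j}-e^{i\tilde y_j}|^2\le\frac{r^2}{4}\|y-\tilde y\|_2^2 .$$

(c) Let $P\in\mathcal O(m)$ be arbitrary and put $\omega=\|\vartheta_0-P\vartheta_y\|$. We extract from $P$ an approximate solution of $A\theta=y$.

*Step 1: replacing $P$ by a block diagonal matrix.* Let $\sigma$ be the sum of the squares of the entries of $P$ outside the diagonal blocks. Since $\mu$ is diagonal,
$$\frac{\omega^2}{m}\ge\|\mu P-P\mu\|_F^2=\sum_{p,p'}(\mu_{pp}-\mu_{p'p'})^2P_{pp'}^2\ge\frac{\sigma}{4K^2}.$$
Let $Q_u$ be an orthogonal polar factor of the diagonal block $P_{uu}$, and put $Q=\operatorname{diag}(Q_u)$. The singular values $s_1,\dots,s_m$ of the diagonal blocks lie in $[0,1]$, so
$$\|P-Q\|_F^2=2\sum_l(1-s_l)\le2\sum_l(1-s_l^2)=2\sigma\le\frac{8K^2\omega^2}{m}.$$
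Lemma 1(c) now gives
$$\|\vartheta_0-Q\vartheta_y\|\le(1+3\sqrt8\,K)\,\omega\le9K\omega. \tag{4}$$

*Step 2: the information in one link.* Fix $(j,k)$, write $c=c_{jk}$, and put
$$F=Q_{(j,k)}\otimes Q_cR(t_{jk}),\qquad G=Q_{(j,k-1)}\otimes Q_0 .$$
Both operators are orthogonal. The source-to-target block of the covariance is $\frac14\Pi$ for $\vartheta_0$. For $Q\vartheta_y$ it is $\frac14M$, where $M=F\Pi G^*$. By (4),
$$\|M-\Pi\|_F\le36K\omega .$$
We have $M^*M=G\Pi G^*$, and both $M$ and $\Pi$ are contractions. Hence
$$\|G\Pi G^*-\Pi\|_F=\|M^*M-\Pi^*\Pi\|_F\le72K\omega .$$
Adding the two bounds gives
$$\|G^*F\Pi-\Pi\|_F=\|F\Pi G^*-G\Pi G^*\|_F\le108K\omega. \tag{5}$$
Here $G^*F=U_{jk}\otimes V_{jk}$, where
$$U_{jk}=Q_{(j,k-1)}'Q_{(j,k)},\qquad V_{jk}=Q_0'Q_cR(t_{jk}).$$

For a $2r\times2r$ matrix $U$, define
$$|U|=\frac{\|U\|_F}{\sqrt{2r}},\qquad \tau(U)=\frac{\operatorname{tr}U+i\operatorname{tr}(J'U)}{2r}.$$
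For orthogonal $U$ and $V$, expanding the traces gives
$$\tau(UR(t))=e^{it}\tau(U),\qquad |U-R(s)|^2=2-2\operatorname{Re}\big(e^{-is}\tau(U)\big), \tag{6}$$
and
$$\|(U\otimes V)\Pi-\Pi\|_F^2=4r^2-\operatorname{tr}U\operatorname{tr}V-\operatorname{tr}(UJ)\operatorname{tr}(VJ)=4r^2\big(1-\operatorname{Re}[\tau(U)\overline{\tau(V)}]\big).$$
The second identity in (6) implies $|\tau(U)|\le1$. With $\delta=54K\omega/r$, inequality (5) becomes
$$\operatorname{Re}\big[\tau(U_{jk})\overline{\tau(V_{jk})}\big]\ge1-\delta^2. \tag{7}$$
If $\delta\ge1$, then $\omega\ge r/(54K)$, which is stronger than the claim. So assume $\delta<1$.

*Step 3: going around a cycle.* For $1\le k\le h$, let $\theta_k$ be an argument of $\tau(Q_0'Q_k)$, chosen arbitrarily if this number is zero. These angles do not depend on $j$. Since $\tau(Q_0'Q_0)=1$, the first identity in (6) shows that
$$\tau(V_{jk})=|\tau(V_{jk})|\,e^{is_{jk}},\qquad s_{jk}=a_{jk}\theta_k+t_{jk}.$$
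As $|\tau(V_{jk})|\le1$ and $1-\delta^2>0$, inequality (7) gives $\operatorname{Re}(e^{-is_{jk}}\tau(U_{jk}))\ge1-\delta^2$. By (6),
$$|U_{jk}-R(s_{jk})|\le\sqrt2\,\delta .$$

The product $U_{j1}\cdots U_{jh}$ telescopes to $I$, while $\sum_ks_{jk}=\langle a_j,\theta\rangle-y_j$. The norm $|\cdot|$ is invariant under orthogonal multiplication. Replacing one factor at a time therefore yields
$$\big|I-R(\langle a_j,\theta\rangle-y_j)\big|\le\sqrt2\,h\delta\qquad\text{for every } j .$$
The left side equals $2|\sin((\langle a_j,\theta\rangle-y_j)/2)|$. Since $y$ is inconsistent, it exceeds $2\sin(\pi/16)>0.39$ for some $j$. Hence
$$\omega\ge\frac{r}{200\,hK}=\frac{m}{400\,hK^2}.\qquad∎$$

## 4 Power of efficient tests

**Definition 5** [17]. Let $q\ge4$ and $\alpha\in(0,1)$. An instance of $\mathrm{LWE}(d,q,\alpha)$ consists of pairs $(u_j,b_j)\in\mathbb Z_q^d\times\mathbb Z_q$, where the $u_j$ are independent and uniform.

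- In the *structured* case, $b_j=\langle u_j,s\rangle+e_j \bmod q$. Here $s$ is uniform on $\mathbb Z_q^d$, and the $e_j$ are independent $N(0,\alpha^2q^2/2\pi)$ variables rounded to the nearest integer.
- In the *uniform* case, the $b_j$ are uniform and independent of everything else.

The *advantage* of an algorithm is the difference between its probabilities of answering "uniform" in the uniform and in the structured case.

**Assumption A.** Fix any $C>0$. Let $\alpha=d^{-C}$, and let $q$ be the least prime above $2\sqrt d/\alpha$. Then no randomized algorithm running in time polynomial in $d$ has advantage bounded away from zero as $d\to\infty$.

This is the usual assumption of LWE with polynomial modulus. Regev [17] proved that its failure would give a polynomial-time quantum algorithm approximating the length of the shortest vector of every $d$-dimensional lattice within a factor $\tilde O(d/\alpha)$. A classical reduction from worst-case lattice problems is given in [5].

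From now on we take
$$N=h\lceil\log_2(16h)\rceil. \tag{8}$$
Then $K=O(h^2\log h)$. For large $h$, the bound in Theorem 2(c) is therefore at least $m/h^6$.

**Lemma 2.** Let $q\ge4$ and fix $A\in\{0,1\}^{N\times h}$. If $y_1,\dots,y_N$ are independent and uniform on the multiples of $2\pi/q$ in $[0,2\pi)$, then $y$ is inconsistent with probability at least $1-2^{-h}$.

*Proof.* Suppose that some $\theta$ satisfies all $N$ equations to within $\pi/8$. Round its coordinates to multiples of $2\pi/(8h)$. This changes each $\langle a_j,\theta\rangle$ by at most $\pi/8$. So one of the $(8h)^h$ grid points modulo $2\pi$ satisfies all the equations to within $\pi/4$. For a fixed grid point, this has probability at most $(1/4+1/q)^N\le2^{-N}$. Finally, $(8h)^h2^{-N}\le2^{-h}$ by (8). ∎

A test with running time $T$ uses $n\le T$ observations, whose entries it receives rounded to at most $T$ binary places. Such input can be simulated from $\vartheta_y$ in time polynomial in $m$ and $T$, with total variation error at most $2^{-m}$. Indeed, Gaussian variables, matrix square roots and exponentials can be computed to polynomially many digits in polynomial time. The laws have densities bounded by $\exp(m^{O(1)})$, so the chance that the remaining digits affect a rounding is negligible.

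**Algorithm 1** (from a test of $H_0$ to an LWE distinguisher). The parameters are $d$, $q$ and $r$. Put $h=d\lceil\log_2q\rceil$, and define $N$, $K$ and $m$ by (8) and (2).

1. Request $N$ pairs $(u_j,b_j)$.
2. Let $a_j\in\{0,1\}^h$ list the binary digits of the coordinates of $u_j$. Put $y_j=2\pi b_j/q$.
3. Simulate $X_1,\dots,X_n$ from $\vartheta_0$ and $Y_1,\dots,Y_n$ from $\vartheta_y$.
4. Run the test, and answer "uniform" if it rejects.

**Theorem 3.** Let $h\ge3$. Suppose that a test with sample size $n$ and running time $T$ has margin $\beta$ at separation $m/(400hK^2)$ on $\mathcal L_m^{(2)}$. Then Algorithm 1 runs in time polynomial in $m$ and $T$, and its advantage for $\mathrm{LWE}(d,q,\alpha)$ is at least
$$\beta-2\alpha m\sqrt n-2^{2-h}.$$
This remains true if the test is also given $A$ and the exact law of $X$.

*Proof.* Let $\gamma$ be the level from Definition 3. We first ignore the simulation error.

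In the uniform case, $y$ is independent of $A$. By Lemma 2 and Theorem 2(c), the two laws have the required separation with probability at least $1-2^{-h}$. The test therefore rejects with probability at least $\gamma+\beta-2^{-h}$.

In the structured case, let $\theta\in\mathbb R^h$ list the numbers $2\pi\,2^ls_p/q$, for $1\le p\le d$ and $0\le l<\lceil\log_2q\rceil$, in the same order as the digits in $a_j$. Then
$$y\equiv A\theta+2\pi e/q\pmod{2\pi}.$$
Condition on $A$, $s$ and $e$. By Theorem 2(a), the pair $(\vartheta_0,\vartheta_{A\theta})$ satisfies $H_0$ exactly. On this pair the test rejects with probability at most $\gamma$.

By Theorem 2(b) and Lemma 1(a), replacing $\vartheta_{A\theta}$ by $\vartheta_y$ changes the rejection probability by at most $\pi r\sqrt n\,\|e\|_2/q$. Rounding to the nearest integer at most doubles an absolute value, so $Ee_j^2\le\alpha^2q^2$. After averaging, the rejection probability is at most
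$$\gamma+\pi r\alpha\sqrt{nN}\le\gamma+2\alpha m\sqrt n .$$

Subtract the two bounds and allow a simulation error of $2^{-m}\le2^{-h}$ in each case. This gives the stated advantage. The algorithm knows $A$ and $\vartheta_0$, so it can pass them to the test. ∎

**Corollary 1.** Under Assumption A, for every $\beta>0$ and $\eta\in(0,1)$, no test with running time polynomial in $m$ has margin $\beta$ at separation $m^{1-\eta}$ on $\mathcal L_m^{(2)}$ for all large even $m$.

*Proof.* Suppose that such a test runs in time $m^{C_0}$. Choose
$$C>(7/\eta+3)(C_0+1),\qquad r=\lceil d^{7/\eta}\rceil,$$
and take $\alpha$ and $q$ as in Assumption A. Then $h=O(d\log d)$. For large $d$ we have $d^{7/\eta}\le m\le d^{7/\eta+3}$ and
$$m/h^6\ge m/d^7\ge m^{1-\eta}.$$
Hence Theorem 3 applies. Moreover, $\alpha m\sqrt n\le d^{-C}m^{C_0+1}\to0$. Algorithm 1 thus runs in time polynomial in $d$ and has advantage at least $\beta-o(1)$, contrary to Assumption A. ∎

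A subexponential form of the assumption gives more.

**Corollary 2.** Let $\kappa\in(0,1/2)$, let $\alpha=2^{-d^\kappa}$, and let $q$ be the least prime above $2\sqrt d/\alpha$. Suppose that no randomized algorithm with running time $2^{d^\kappa}$ has advantage bounded away from zero for $\mathrm{LWE}(d,q,\alpha)$ as $d\to\infty$. Fix $\beta>0$ and $\eta\in(0,1)$. Then neither of the following tests has margin $\beta$ on $\mathcal L_m^{(2)}$ for all large even $m$:

(a) a test with running time $2^{m^c}$ at separation $m^{1-\eta}$, where $c=\kappa/(24/\eta+10)$;

(b) a polynomial-time test at separation $m/(\log_2m)^{24/\kappa}$.

*Proof.* For large $d$ we have $h\le d^2$, so $m/h^6\ge m/d^{12}$.

For (a), take $r=\lceil d^{12/\eta}\rceil$. Then $d^{12/\eta}\le m\le d^{12/\eta+5}$ for large $d$. It follows that $m/d^{12}\ge m^{1-\eta}$ and $m^c\le d^{\kappa/2}$.

For (b), take $r=2^{\lceil d^{\kappa/2}\rceil}$. Then $d^{12}\le(\log_2m)^{24/\kappa}$.

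In both cases $m$, $n$ and $T$ are at most $2^{O(d^{\kappa/2})}$. Therefore $\alpha m\sqrt n\to0$, and Algorithm 1 runs in time less than $2^{d^\kappa}$ for large $d$. Theorem 3 gives a contradiction. ∎

## 5 Examples

Neither result in this section uses a hardness assumption. The first shows that the particular laws behind Corollary 1 are very easy statistically.

**Proposition 2.** Suppose that $A$ and $r$ are known. A test of unrestricted running time can use one observation from $\vartheta_y$ to decide whether $y\in A\mathbb R^h$ modulo $2\pi$ or $y$ is inconsistent. Its error probabilities are $O(N/r^2)$.

*Proof.* Let $B$ and $\tilde B$ be the blocks of $\sqrt{2m}\log Y$ at the source and target of the link $(j,1)$. They are centered and jointly Gaussian. Their joint covariance has norm at most $3/2$, and their cross-covariance is $\frac14(I\otimes R(-y_j))\Pi$. Hence
$$\frac{2}{r^2}\big\langle\tilde B,(I\otimes R(s))\Pi B\big\rangle$$
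has mean $\cos(s+y_j)$ and variance $O(r^{-2})$.

Taking $s=0$ and $s=-\pi/2$ estimates $\cos y_j$ and $\sin y_j$. By Chebyshev's inequality, the resulting angles satisfy $\max_j\|\hat y_j-y_j\|_{\mathbb T}\le\pi/16$, except with probability $O(N/r^2)$. Accept if some $\theta$ satisfies $\max_j\|\hat y_j-\langle a_j,\theta\rangle\|_{\mathbb T}\le\pi/16$. On the above event this decision is correct. ∎

In the proof of Corollary 1 we have $N/r^2\to0$. For those laws, one observation is enough in principle. Under Assumption A, no polynomial number of observations is enough in polynomial time.

The second example concerns a natural repair of Proposition 1, in which eigenvalues are replaced by joint invariants of several observations, such as traces of products. Call a polynomial $f$ on $\mathcal S_m^n$ *invariant* if it is unchanged when all its arguments are conjugated by the same orthogonal matrix.

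**Theorem 4.** For every $\eta\in(0,1)$ and infinitely many $m$, there are two laws in $\mathcal L_m^{(2)}$ with $\rho\ge m^{1-\eta}$ such that independent samples from them satisfy
$$Ef(\log X_1,\dots,\log X_n)=Ef(\log Y_1,\dots,\log Y_n)$$
for every $n$ and every invariant polynomial $f$ of degree at most $m^{\eta/10}$.

*Proof.* Let $h$ be large and put $L=\lfloor(h-1)/\log_2(2N+1)\rfloor$. There are at most $(2N+1)^L\le2^{h-1}$ vectors $w\in\mathbb Z^N$ with $\|w\|_1\le L$. For each nonzero such $w$, a uniformly random binary matrix $A$ satisfies $A'w=0$ with probability at most $2^{-h}$. We may therefore fix $A$ so that $A'w\ne0$ whenever $0<\|w\|_1\le L$.

Let $f$ be invariant of degree at most $2L+1$, and let $\Phi(y)$ be its expectation under $\vartheta_y$. By Wick's formula, $\Phi$ is a polynomial of degree at most $L$ in the entries of $\Sigma_y$. Those entries are affine functions of the numbers $\cos y_j$ and $\sin y_j$. Thus
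$$\Phi(y)=\sum_{\|w\|_1\le L}c_we^{i\langle w,y\rangle}.$$
By invariance and Theorem 2(a), $\Phi(y-A\theta)=\Phi(y)$ for all $\theta$. This forces $c_w=0$ unless $A'w=0$, so $\Phi$ is constant.

By Lemma 2 there is an inconsistent $y$. Take the laws $\vartheta_0$ and $\vartheta_y$, with $r=\lceil h^{6/\eta}\rceil$. For large $h$ we have $h^{6/\eta}\le m\le h^{6/\eta+3}$. Theorem 2(c) gives $\rho\ge m/h^6\ge m^{1-\eta}$. Finally, $m^{\eta/10}\le h^{9/10}\le2L+1$ for large $h$. ∎

## Conclusion

Within the well-conditioned log-normal model, orthogonal equivalence can be tested with polynomially many observations. It can be tested in polynomial time when the mean of the logarithm has simple eigenvalues with inverse polynomial gaps. Under the LWE assumption, double eigenvalues rule out polynomial time even at separation $m^{1-\eta}$, although no two laws in the model are more than $3m$ apart. An efficient extension of [13] to high dimensions must therefore restrict the laws or test a weaker hypothesis, such as equality of the eigenvalue distributions.

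The running-time bounds are conditional and asymptotic in $m$, so they do not affect the $2\times2$ and $3\times3$ applications in [13]. We leave open whether an efficient test exists when the separation is a fixed multiple of $m$.
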